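# Exceptional Sets in Characterizing Convexity by the Fréchet and Limiting Second-Order Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** Positive semi-definiteness (PSD) of a second-order subdifferential at every point characterizes convexity in several classes of nonsmooth functions. We ask which points may be left unchecked. A continuous function $\varphi:\mathbb R^n\to\mathbb R$ is shown to be convex if and only if it is subdifferentially regular and its limiting second-order subdifferential is PSD at almost every point of the subdifferential graph, with respect to the $n$-dimensional Hausdorff measure. For $C^1$ functions of $n\ge2$ variables, any subset of $\mathbb R^n$ of $\sigma$-finite length may be omitted from this test. The Fréchet second-order subdifferential behaves in the opposite way. For every countable dense set there is a nowhere convex $C^1$ function whose Fréchet second-order subdifferential is PSD outside that set. Its gradient can obey any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. For $C^1$ functions of one variable, we determine exactly which sets may be omitted from each test.

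**Keywords** Convexity · Positive semi-definite property · Second-order subdifferential · Exceptional set · Hausdorff measure

**Mathematics Subject Classifications (2020)** 49J52 · 49J53 · 26B25 · 28A78

## 1 Introduction

A differential test for convexity is especially useful if it need not be carried out where the function behaves worst. For a $C^2$ function it suffices to examine the Hessian on a dense set. For a $C^{1,1}$ function, a set of full Lebesgue measure is enough.

For less smooth functions, the Hessian can be replaced by the Fréchet or the limiting second-order subdifferential; see [13]. Chieu, Chuong, Yao and Yen [2] showed that both are positive semi-definite (PSD) for convex functions. They proved converse statements for $C^{1,1}$ functions, for $C^1$ functions of one variable and, in the limiting case, for certain piecewise smooth functions. Chieu and Huy [3] treated $C^1$ functions of several variables and showed that the converse fails for locally Lipschitz functions. Further characterizations concern piecewise $C^2$ functions [5], lower-$C^2$ functions [4], lower-$C^1$ functions [14], weakly convex extended-real-valued functions [15], and prox-regular locally Lipschitz functions [16].

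In some of these results the test is needed only at special points. The proof of [2, Theorem 4.2] for $C^{1,1}$ functions uses it only almost everywhere. For weakly convex functions, Phat [15] needs it only at points of generalized twice differentiability; see also [10] for related local results. In these settings the subdifferential graph is a Lipschitz manifold, so the Rademacher theorem is available. The graph of the gradient of a $C^1$ function, by contrast, can have Hausdorff dimension larger than $n$. There is also a literature on closed sets that are removable for locally convex functions [17, 20]. It does not apply directly, because PSD at a point does not give convexity near that point.

As far as we know, exceptional sets for these tests have not been studied beyond the Lipschitz manifold setting. Our question is *how small the set can be on which a nonconvex function violates the PSD condition*.

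For $C^1$ functions the two tests are equivalent when no point is omitted, but the answers to this question are very different. A nonconvex function that is continuous and subdifferentially regular always violates the limiting condition on a part of its subdifferential graph of positive $n$-dimensional measure. This strengthens the characterizations for real-valued $C^1$, lower-$C^2$ and lower-$C^1$ functions on $\mathbb R^n$ quoted above. The key fact holds for every mapping $\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph: if the set where the limiting coderivative is not PSD has $n$-dimensional measure zero, then that set is closed. On the other hand, a nowhere convex $C^1$ function can violate the Fréchet condition at only countably many points, even if its gradient is Hölder continuous of every order less than one.

Section 2 collects definitions and known results. Section 3 treats the limiting test. It includes bounds on exceptional subsets of $\mathbb R^n$, which we prove to be sharp only for $n\le2$. Section 4 treats the Fréchet test and settles the case of $C^1$ functions of one variable for both tests. Strong convexity is considered in Section 5, and Section 6 lists some open questions.

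## 2 Basic Definitions

We write $\mathbb B(x,r)$ for an open ball, $\overline{\mathbb B}$ for the closed unit ball, and $\mathcal H^s$ for the $s$-dimensional Hausdorff measure, without normalizing constant. For a unit vector $e$, the orthogonal projection onto $e^\perp$ is denoted by $P_e$. "Almost every line parallel to $e$" means the line $w+\mathbb Re$ for almost every $w\in e^\perp$. For $n=1$ it means the line $\mathbb R$.

The *Fréchet normal cone* $\widehat N(x;\Omega)$ to $\Omega$ at $x\in\Omega$ consists of the vectors $x^*$ with
$$\langle x^*,x'-x\rangle\le o(\|x'-x\|)\quad\text{for }x'\in\Omega .$$
For closed $\Omega$, the *limiting normal cone* $N(x;\Omega)$ consists of the limits of vectors $x_k^*\in\widehat N(x_k;\Omega)$ with $\Omega\ni x_k\to x$. The *limiting subdifferential* of a lower semicontinuous function $\varphi$ and the *limiting coderivative* of a mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph are
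$$\partial\varphi(x)=\{y\mid (y,-1)\in N((x,\varphi(x));\operatorname{epi}\varphi)\},$$
$$D^*T(x,y)(u)=\{z\mid (z,-u)\in N((x,y);\operatorname{gph}T)\}.$$
Replacing $N$ by $\widehat N$ gives $\widehat\partial\varphi$ and $\widehat D^*T$.

**Definition 2.1** Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. Its *limiting* and *Fréchet second-order subdifferentials* are
$$\partial^2\varphi(x,y)=(D^*\partial\varphi)(x,y),\qquad \widehat\partial^2\varphi(x,y)=(\widehat D^*\widehat\partial\varphi)(x,y).$$
If $\varphi$ is $C^1$, we omit $y=\nabla\varphi(x)$. A mapping $H:\mathbb R^n\rightrightarrows\mathbb R^n$ is *PSD* if $\langle z,u\rangle\ge0$ whenever $z\in H(u)$.

**Definition 2.2** (see [19, Definitions 6.4 and 7.25]) A function $\varphi:\mathbb R^n\to\mathbb R$ with closed epigraph is *subdifferentially regular* if the Fréchet and limiting normal cones to $\operatorname{epi}\varphi$ coincide at every point $(x,\varphi(x))$.

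For a locally Lipschitz function this means that $\widehat\partial\varphi=\partial\varphi$. Convex, $C^1$ and lower-$C^1$ functions are subdifferentially regular.

**Definition 2.3** The *failure set* of a mapping $T$ with closed graph is
$$\Sigma(T)=\{(x,y)\in\operatorname{gph}T\mid D^*T(x,y)\text{ is not PSD}\}.$$
For a $C^1$ function $\varphi$ we put
$$S(\varphi)=\{x\mid \partial^2\varphi(x)\text{ is not PSD}\},\qquad \widehat S(\varphi)=\{x\mid \widehat\partial^2\varphi(x)\text{ is not PSD}\}.$$
A set $E\subset\mathbb R^n$ is *negligible for the limiting test* if every $C^1$ function $\varphi$ with $S(\varphi)\subset E$ is convex. It is *negligible for the Fréchet test* if the same holds with $\widehat S(\varphi)$.

The definitions give $\widehat S(\varphi)\subset S(\varphi)\subset\operatorname{cl}\widehat S(\varphi)$. We shall use the following known facts.

**(F1)** If $\Omega$ is closed, then $N(\cdot;\Omega)$ has closed graph. If $\varphi$ is continuous, then $\partial\varphi$ has closed graph. Moreover, $\varphi$ is Lipschitz around $x$ if and only if $N((x,\varphi(x));\operatorname{epi}\varphi)$ contains no vector $(y,0)$ with $y\neq0$. In that case $\partial\varphi$ has nonempty, uniformly bounded values near $x$ [19, 6.6, 8.7, 9.13].

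**(F2)** Let $R:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph. It has the *Aubin property with constant $\kappa$* around $(\bar p,\bar q)\in\operatorname{gph}R$ if there are neighborhoods $V$ of $\bar p$ and $W$ of $\bar q$ such that
$$R(p)\cap W\subset R(p')+\kappa\|p-p'\|\overline{\mathbb B}\quad\forall p,p'\in V.$$
By the Mordukhovich criterion [19, Theorem 9.40], the infimum of these constants equals
$$\sup\{\|a\|\mid (a,b)\in N((\bar p,\bar q);\operatorname{gph}R),\ \|b\|\le1\}.$$

**(F3)** Let $f$ be finite and lower semicontinuous near a segment $[a,b]$, $a\ne b$. Then there are $x_k\to c\in[a,b]$ and $z_k\in\widehat\partial f(x_k)$ with $\liminf_k\langle z_k,b-a\rangle\ge f(b)-f(a)$ [13, Theorem 3.49]. If $f$ is Lipschitz there, then $f(b)-f(a)=\langle y,b-a\rangle$ for some $c\in(a,b)$ and $y\in\operatorname{conv}\partial f(c)$ [6, Theorem 2.3.7].

**(F4)** If $\varphi$ is convex near $x$, then $\partial^2\varphi(x,y)$ and $\widehat\partial^2\varphi(x,y)$ are PSD for all $y\in\partial\varphi(x)$. This is [2, Theorem 3.2 and Remark 3.3], applied to the sum of $\varphi$ and the indicator function of a small closed ball.

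By (F1), the points of $\operatorname{gph}T$ that have a unit limiting normal $(z,-u)$ with $\langle z,u\rangle\le-1/k$ form a closed set. Hence $\Sigma(T)$ and $S(\varphi)$ are $F_\sigma$ sets. They need not be closed: for $\varphi(x)=x^3$ one has $S(\varphi)=(-\infty,0)$.

## 3 Exceptional Sets for the Limiting Second-Order Subdifferential

### 3.1 Mappings with Closed Graph

We first record a Hölder form of the Eilenberg inequality [8, 2.10.25], with its usual proof.

**Lemma 3.1** *Let $A$ be a subset of a Euclidean space, let $g:A\to\mathbb R^m$, $m\geq1$, be $\alpha$-Hölder with $0<\alpha\le1$, and let $s\ge0$. If $\mathcal H^{s+m\alpha}(A)$ is zero (resp., finite), then $\mathcal H^s(g^{-1}(w))$ is zero (resp., finite) for almost every $w\in\mathbb R^m$.*

*Proof* For each $j$, cover $A$ by nonempty sets $A_{ij}\subset A$ of diameters $d_{ij}\le1/j$ with $\sum_i d_{ij}^{s+m\alpha}\le\mathcal H^{s+m\alpha}(A)+1/j$. Put $h_j=\sum_i d_{ij}^s\chi_{\operatorname{cl}g(A_{ij})}$, where $0^0=1$. Then $\mathcal H^s(g^{-1}(w))\le\liminf_jh_j(w)$. Also $\int h_j\le C\sum_id_{ij}^{s+m\alpha}$, with $C$ independent of $j$. Fatou's lemma gives the result. □

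The next proof uses Minty's change of variables [12], which also underlies the necessary condition in [18, Theorem 2.1], and the Euler polygons of viability theory [1]. The transformed mapping is not assumed to be single-valued.

**Theorem 3.2** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph. For a line $L\subset\mathbb R^n$ put*
$$X_L=\{x\mid (x,y)\in\Sigma(T)\text{ and }x+y\in L\text{ for some }y\}.$$
*Suppose that, for every unit vector $e$,*
$$\mathcal H^1(X_L)=0\quad\text{for almost every line }L\text{ parallel to }e.\tag{3.1}$$
*Then $\Sigma(T)$ is closed. In particular, $\Sigma(T)$ is closed whenever $\mathcal H^n(\Sigma(T))=0$.*

*Proof* Let $J(x,y)=(x+y,x-y)$ and define $R$ by $\operatorname{gph}R=J(\operatorname{gph}T)$. Since $J$ is a multiple of an orthogonal map, it carries normals to $\operatorname{gph}T$ onto normals to $\operatorname{gph}R$. We have $J(z,-u)=(z-u,z+u)$ and
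$$\|z+u\|^2-\|z-u\|^2=4\langle z,u\rangle.$$
Call a point of $\operatorname{gph}R$ *good* if it does not belong to $J(\Sigma(T))$. Thus a point is good if and only if $\|a\|\le\|b\|$ for all limiting normals $(a,b)$ there. By (F2), this means that $R$ has the Aubin property around the point with every constant $\kappa>1$. The neighborhoods may depend on $\kappa$, and our task is to remove this dependence.

Fix a good point $(\bar p,\bar q)$ and choose $\delta>0$ such that
$$R(p)\cap\mathbb B(\bar q,5\delta)\subset R(p')+2\|p-p'\|\overline{\mathbb B}\quad\forall p,p'\in\mathbb B(\bar p,\delta).\tag{3.2}$$
We claim that
$$R(p)\cap\mathbb B(\bar q,\delta)\subset R(p')+\|p-p'\|\overline{\mathbb B}\quad\forall p,p'\in\mathbb B(\bar p,\delta).\tag{3.3}$$
This implies that all points of $\operatorname{gph}R$ near $(\bar p,\bar q)$ are good, so that $\Sigma(T)$ is closed.

Take distinct $p,p'\in\mathbb B(\bar p,\delta)$ and $q_0\in R(p)\cap\mathbb B(\bar q,\delta)$. Put $\ell=\|p'-p\|<2\delta$, $e=(p'-p)/\ell$, $p(t)=p+te$, and $L=p+\mathbb Re$.

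*Case 1: $\mathcal H^1(X_L)=0$.* For $m\in\mathbb N$ put $t_i=i\ell/m$, and let $q_{i+1}$ be a point of $R(p(t_{i+1}))$ nearest to $q_i$, for $0\le i<m$. By Eq. 3.2 and induction, these points exist, satisfy $\|q_{i+1}-q_i\|\le2\ell/m$, and stay in $\mathbb B(\bar q,5\delta)$. Their piecewise linear interpolants are $2$-Lipschitz. Along a subsequence they converge uniformly to a Lipschitz curve $q(\cdot)$ with
$$q(0)=q_0,\qquad q(t)\in R(p(t))\quad\forall t\in[0,\ell].$$

Suppose that $t\in(0,\ell)$ and $(p(t),q(t))$ is good, and let $\kappa>1$. The Aubin property with constant $\kappa$ and the uniform convergence give an open interval $I\ni t$ with the following property. For all large $m$ in the subsequence, $\|q_{i+1}-q_i\|\le\kappa\ell/m$ whenever $[t_i,t_{i+1}]\subset I$. Here we use that $q_{i+1}$ is a nearest point. So $q(\cdot)$ is $\kappa$-Lipschitz on $I$. As $\kappa>1$ is arbitrary, $\|\dot q(t)\|\le1$ if this derivative exists.

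Let $A$ be the Borel set of those $t$ for which $(p(t),q(t))$ is not good. The Lipschitz curve $x(t)=(p(t)+q(t))/2$ maps $A$ into the $\mathcal H^1$-null set $X_L$. By the area formula [8, 3.2.3],
$$\int_A\|\dot x(t)\|\,dt=\int_{x(A)}\#\{t\in A\mid x(t)=\xi\}\,d\mathcal H^1(\xi)=0 .$$
Hence $\dot q=2\dot x-e=-e$ almost everywhere on $A$. Thus $\|\dot q\|\le1$ almost everywhere on $[0,\ell]$. The point $q(\ell)\in R(p')$ therefore satisfies $\|q(\ell)-q_0\|\le\ell$.

*Case 2: $L$ is arbitrary.* By Eq. 3.1 there are $w_j\to0$ with $\mathcal H^1(X_{L+w_j})=0$. By Eq. 3.2 there are $q^j\in R(p+w_j)$ with $q^j\to q_0$. For large $j$, Case 1 gives $\tilde q^j\in R(p'+w_j)$ with $\|\tilde q^j-q^j\|\le\ell$. Any cluster point of $(\tilde q^j)$ lies in $R(p')$, at distance at most $\ell$ from $q_0$. This proves Eq. 3.3.

Finally, suppose that $\mathcal H^n(\Sigma(T))=0$. For $n=1$, Eq. 3.1 is immediate. For $n\ge2$, apply Lemma 3.1 on $\Sigma(T)$ with $g(x,y)=P_e(x+y)$ and $s=\alpha=1$. Since $X_{w+\mathbb Re}$ is a projection of $g^{-1}(w)$, Eq. 3.1 follows. □

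### 3.2 Continuous Regular Functions

The first lemma is a standard use of the approximate mean value theorem. For $C^1$ functions it amounts to a local form of the characterization in [3].

**Lemma 3.3** *Let $\varphi$ be Lipschitz on an open ball $U$, and let $(\widehat D^*\partial\varphi)(x,y)$ be PSD for all $x\in U$ and $y\in\partial\varphi(x)$. For a unit vector $u$ put $m_u(x)=\min\{\langle y,u\rangle\mid y\in\partial\varphi(x)\}$. If $t>0$ and $x,x+tu\in U$, then*
$$m_u(x+tu)\ge m_u(x)\quad\text{and}\quad\varphi(x+tu)\ge\varphi(x)+t\,m_u(x).$$

*Proof* By (F1), $m_u$ is finite and lower semicontinuous on $U$. Let $\xi\in U$ and $z\in\widehat\partial m_u(\xi)$, and choose $y\in\partial\varphi(\xi)$ with $\langle y,u\rangle=m_u(\xi)$. For $(\xi',y')\in\operatorname{gph}\partial\varphi$ with $\xi'$ near $\xi$,
$$\langle u,y'-y\rangle\ge m_u(\xi')-m_u(\xi)\ge\langle z,\xi'-\xi\rangle-o(\|\xi'-\xi\|).$$
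So $z\in(\widehat D^*\partial\varphi)(\xi,y)(u)$, and hence $\langle z,u\rangle\ge0$. The first part of (F3), with $f=m_u$, $a=x+tu$ and $b=x$, now gives $m_u(x)\le m_u(x+tu)$. The second part gives $s\in(0,t)$ with
$$\varphi(x+tu)-\varphi(x)\ge t\,m_u(x+su)\ge t\,m_u(x).\qquad\square$$

**Lemma 3.4** *Let $\varphi$ be continuous and subdifferentially regular, and let $\theta$ be a $C^1$ function. If $\varphi-\theta$ has a local maximum at $x$, then $\varphi$ is Lipschitz around $x$ and $\partial\varphi(x)=\{\nabla\theta(x)\}$.*

*Proof* We may assume that $\theta(x)=\varphi(x)$. Then $\operatorname{epi}\theta\subset\operatorname{epi}\varphi$ near $\zeta=(x,\varphi(x))$, so
$$N(\zeta;\operatorname{epi}\varphi)=\widehat N(\zeta;\operatorname{epi}\varphi)\subset\widehat N(\zeta;\operatorname{epi}\theta)=\mathbb R_+(\nabla\theta(x),-1).$$
Both assertions follow from (F1). □

We can now prove the main result. The device of tilting a maximum by small linear functions is borrowed from Jensen's lemma [7, Lemma A.3].

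**Theorem 3.5** *A continuous function $\varphi:\mathbb R^n\to\mathbb R$ is convex if and only if it is subdifferentially regular and $\partial^2\varphi(x,y)$ is PSD for $\mathcal H^n$-almost every $(x,y)\in\operatorname{gph}\partial\varphi$.*

*Proof* Necessity follows from (F4) and the regularity of convex functions. Conversely, suppose that the two conditions hold but $\varphi$ is nonconvex. By Theorem 3.2, the set $\Sigma=\Sigma(\partial\varphi)$ is closed.

There are points $a\ne b$ and $c\in(a,b)$, and an affine function $l$, such that $\varphi-l$ vanishes at $a$ and $b$ while $\gamma:=\varphi(c)-l(c)>0$. Put $u=(b-a)/\|b-a\|$ and choose $\varepsilon>0$ with $\varepsilon\|b-a\|^2<\gamma$. For $K>0$ consider
$$\theta(x)=l(x)-\varepsilon\langle x-a,u\rangle^2+K\|P_u(x-a)\|^2$$
on the cylinder
$$Z=\{x\mid 0\le\langle x-a,u\rangle\le\|b-a\|,\ \|P_u(x-a)\|\le1\}.$$
We have $(\varphi-\theta)(c)\ge\gamma$. The boundary of $Z$ meets the axis only at $a$ and $b$. By compactness, the maximum of $\varphi-\theta$ on this boundary tends to $\varepsilon\|b-a\|^2$ as $K\to\infty$. Fix $K$ so that this maximum is less than $\gamma$. Then there is $r>0$ such that, for each $v\in\mathbb B(0,r)$, the function $\varphi-\theta-\langle v,\cdot\rangle$ attains its maximum over $Z$ at an interior point $x_v$.

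By Lemma 3.4, $\varphi$ is Lipschitz around $x_v$ and $\partial\varphi(x_v)=\{y_v\}$, where $y_v=\nabla\theta(x_v)+v$. The maximality of $x_v$ also gives
$$\varphi(x_v+tu)\le\varphi(x_v)+t\langle y_v,u\rangle-\varepsilon t^2\quad\text{for small }t>0.\tag{3.4}$$

We claim that $(x_v,y_v)\in\Sigma$. By (F1), all subgradients at points close to $x_v$ are close to $y_v$. If the claim were false, the closed set $\Sigma$ would therefore miss $U\times\mathbb R^n$ for some ball $U$ centered at $x_v$. Lemma 3.3 would give $\varphi(x_v+tu)\ge\varphi(x_v)+t\langle y_v,u\rangle$ for small $t>0$, contrary to Eq. 3.4.

Thus the image of $\Sigma$ under the affine map $(x,y)\mapsto y-\nabla\theta(x)$ contains the ball $\mathbb B(0,r)\subset\mathbb R^n$. This contradicts $\mathcal H^n(\Sigma)=0$. □

**Remark 3.6** Regularity cannot be dropped: for $\varphi(x)=-|x|$ on $\mathbb R$, the failure set consists of the two points $(0,\pm1)$. Continuity cannot be weakened to lower semicontinuity, since the nonconvex function in [2, Example 3.4] is regular and has an empty failure set.

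Nor can "measure zero" be replaced by "small measure". Take a nonconvex $C^2$ function $\varphi$ equal to $\|x\|^2$ outside a ball. The failure set of $r^2\varphi(\cdot/r)$ has measure $r^n\mathcal H^n(\Sigma(\partial\varphi))$, which tends to $0$ with $r$.

### 3.3 $C^1$ and $C^{1,\alpha}$ Functions

We now measure the exceptional set in $\mathbb R^n$ rather than in the graph. A $C^{1,\alpha}$ function, $0<\alpha\le1$, is a $C^1$ function whose gradient is locally $\alpha$-Hölder. Closed exceptional sets can be handled by an elementary argument on lines.

**Lemma 3.7** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $C^1$, and let $E$ be a closed set containing $\widehat S(\varphi)$. Suppose that either $E$ has $\sigma$-finite $\mathcal H^{n-1}$ measure, or $\varphi$ is $C^{1,\alpha}$ and $\mathcal H^{n-1+\alpha}(E)=0$. Then $\varphi$ is convex.*

*Proof* Fix a unit vector $u$. For $w\in u^\perp$ put $h(t)=\langle\nabla\varphi(w+tu),u\rangle$ and $E_w=\{t\mid w+tu\in E\}$. For almost every $w$, the set $E_w$ is countable in the first case and $\mathcal H^\alpha$-null in the second. This follows from Lemma 3.1 with $g=P_u$, and is trivial if $n=1$. In both cases $h(E_w)$ is Lebesgue null. By Lemma 3.3, $h$ is nondecreasing near each point outside $E_w$.

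Suppose that $t_1<t_2$ and $h(t_1)>h(t_2)$. Choose $\gamma\in(h(t_2),h(t_1))\setminus h(E_w)$, and let $t$ be the largest point of $[t_1,t_2]$ with $h(t)=\gamma$. Then $t\notin E_w$, but $h<\gamma$ on $(t,t_2]$, a contradiction.

So $h$ is nondecreasing for almost every $w$, and by continuity for every $w$. As $u$ is arbitrary, $\varphi$ is convex. □

In the next theorem the exceptional set is not assumed to be closed.

**Theorem 3.8** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $C^1$, and let $\partial^2\varphi(x)$ be PSD for all $x$ outside a set $E$. Then $\varphi$ is convex in each of the following cases:*

(i) *$n=1$ and $E$ is countable, or $n\ge2$ and $E$ has $\sigma$-finite $\mathcal H^1$ measure;*

(ii) *$\varphi$ is $C^{1,\alpha}$ and $\mathcal H^d(E)=0$, where $d=\alpha$ if $n=1$ and $d=1+(n-1)\alpha$ if $n\ge2$.*

*Proof* We verify Eq. 3.1 for $T=\nabla\varphi$. Here
$$X_L=\{x\in S(\varphi)\mid x+\nabla\varphi(x)\in L\}\subset E.$$
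If $n=1$, then $\mathcal H^1(E)=0$ in both cases. Let $n\ge2$. The sets $X_L$ corresponding to distinct parallel lines are disjoint Borel sets. So in case (i), all but countably many of them are $\mathcal H^1$-null. In case (ii), apply Lemma 3.1 on bounded parts of $S(\varphi)$, with $g(x)=P_e(x+\nabla\varphi(x))$, $m=n-1$ and $s=1$.

By Theorem 3.2, $\Sigma(\nabla\varphi)$ is closed, and hence so is $S(\varphi)$. In case (i) this set has $\sigma$-finite $\mathcal H^{n-1}$ measure. In case (ii) it is $\mathcal H^{n-1+\alpha}$-null, because $d\le n-1+\alpha$. Lemma 3.7 completes the proof. □

**Example 3.9** Let $0<\alpha<1$, let $K\subset[0,1]$ be the symmetric Cantor set with ratio $2^{-1/\alpha}$, and let $c$ be its Cantor function, which is $\alpha$-Hölder. Then
$$\varphi(x)=-\int_0^{x_1}c(t)\,dt$$
is a nonconvex $C^{1,\alpha}$ function on $\mathbb R^n$. It is locally affine outside $K\times\mathbb R^{n-1}$, a set of $\sigma$-finite $\mathcal H^{n-1+\alpha}$ measure. Hence the exponent in Theorem 3.8(ii) is sharp for $n=1$ and $n=2$. The example also shows that the measure on the graph in Theorem 3.5 cannot be replaced by the Lebesgue measure in $x$.

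## 4 Exceptional Sets for the Fréchet Second-Order Subdifferential

### 4.1 Countable Failure Sets

Our construction is modeled on the Takagi function, whose subdifferential is empty outside a countable set, and on its generalizations built from nested nets [9, 11]. Two additional requirements arise here. The rough mapping must be a gradient, and normals to its graph must be excluded for all directions $u$ with one countable exceptional set.

For a unit vector $v$ put
$$\beta_v(x)=\langle v,x\rangle\big(\max\{0,1-\|x\|\}\big)^2,\qquad G_v=\nabla\beta_v.$$

**Lemma 4.1** *The mapping $G_v$ is $6$-Lipschitz, vanishes outside $\mathbb B(0,1)$, and satisfies $G_v(0)=v$ and $\|G_v\|\le1$. For every unit vector $u$,*
$$\langle u,G_v(x)\rangle>\tfrac12\quad\Longrightarrow\quad\langle u,G_v(x)\rangle\le\langle u,v\rangle-\tfrac12\|x\|.\tag{4.1}$$

*Proof* For $x=te$ with $\|e\|=1$ and $0\le t\le1$,
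$$G_v(x)=(1-t)^2v-2t(1-t)\langle v,e\rangle e.$$
So $G_v$ is continuous, $G_v(0)=v$, and $\|G_v(x)\|\le1-t^2$. For $0<t<1$, the gradient and the Hessian of $(1-\|x\|)^2$ have norms at most $2$ and $2/t$, respectively. Hence $\|\nabla^2\beta_v(x)\|\le6$, which gives the Lipschitz bound.

Put $s=\langle u,v\rangle$. Since $-2\langle v,e\rangle\langle u,e\rangle\le\frac12\langle u-v,e\rangle^2\le1-s$, we have
$$\langle u,G_v(x)\rangle\le(1-t)\big[(1-t)s+t(1-s)\big].$$
The right-hand side is affine in $s$. It is at most $1/3$ for $s=-1$ and at most $1/2$ for $s=1/2$. So the premise of Eq. 4.1 forces $s>1/2$. The right-hand side is then at most $(1-t)s\le s-t/2$. □

**Lemma 4.2** *Let $D\subset\mathbb R^n$ be dense and let $V$ be a nonempty finite set. There is $M\ge1$ with the following property. Whenever $0<r_{k+1}\le r_k/M$ for all $k\geq1$, there are sets $D_1\subset D_2\subset\dots\subset D$ and a labeling $v:\bigcup_kD_k\to V$ such that*

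(a) *distinct points of $D_k$ are at least $2r_k$ apart;*

(b) *for every $x\in\mathbb R^n$ and every label in $V$, some $c\in D_k$ with $\|c-x\|\le Mr_k$ carries that label.*

*Proof* Choose $m\in\mathbb N$ with $m^n\ge2^n+|V|$, and put $M=3m\sqrt n+2$ and $D_0=\emptyset$. Given $D_{k-1}$, tile $\mathbb R^n$ by large cubes of side $3mr_k$, and divide each into $m^n$ small cubes of side $3r_k$. For each small cube, choose a candidate in $D$ at distance less than $r_k/2$ from its center. Distinct candidates are more than $2r_k$ apart. Discard those at distance less than $2r_k$ from $D_{k-1}$, and add the others to $D_{k-1}$ to form $D_k$. Then (a) holds.

At most one point of $D_{k-1}$ lies at distance less than $2r_k$ from a given large cube. Indeed, two such points would be less than $(3m\sqrt n+4)r_k\le2r_{k-1}$ apart. One point removes at most $2^n$ candidates, since the corresponding centers lie in an open cube of side $5r_k$. So at least $|V|$ candidates survive in each large cube. Label them so that every label occurs in every large cube. This gives (b). □

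**Theorem 4.3** *Let $D\subset\mathbb R^n$ be countable and dense. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a $C^1$ function $\psi:\mathbb R^n\to\mathbb R$ satisfying*
$$\|\nabla\psi(x)-\nabla\psi(x')\|\le\omega(\|x-x'\|)\quad\forall x\ne x'\tag{4.2}$$
*such that, for every $C^{1,1}$ function $\theta$, the function $\varphi=\psi+\theta$ has the property*
$$\widehat\partial^2\varphi(x)(u)=\emptyset\quad\text{for all }x\notin D\text{ and }u\ne0.\tag{4.3}$$
*In particular $\widehat S(\varphi)\subset D$, although $\varphi$ is not convex on any ball.*

*Proof* Choose a finite set $V$ of unit vectors such that $\max_{v\in V}\langle u,v\rangle\ge3/4$ for every unit vector $u$. Take $M$ from Lemma 4.2 and put $\Lambda=112M+1$. Choose numbers $r_k>0$ with
$$r_{k+1}\le\frac{r_k}{33\Lambda},\qquad 6\Lambda^kt\le2^{-k}\omega(t)\quad\forall t\in(0,r_k].$$
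Take the corresponding sets $D_k$ and labeling $v(\cdot)$, and define
$$\psi_k(x)=r_k\sum_{c\in D_k}\beta_{v(c)}\Big(\frac{x-c}{r_k}\Big),\qquad g_k=\nabla\psi_k,\qquad a_k=\Lambda^kr_k,\qquad\psi=\sum_{k\ge1}a_k\psi_k .$$
The balls $\mathbb B(c,r_k)$, $c\in D_k$, are disjoint. So $|\psi_k|\le r_k$, $\|g_k\|\le1$, and $a_kg_k$ is $6\Lambda^k$-Lipschitz. Moreover,
$$g_j(c)=v(c)\quad\text{for }c\in D_k,\ j\ge k,\tag{4.4}$$
$$\sum_{j>k}a_j\le\tfrac{33}{32}a_{k+1}\le\tfrac1{32}a_k.\tag{4.5}$$
Thus $\psi$ is $C^1$ and $\nabla\psi=\sum_ka_kg_k$. Over a distance $t>0$, the term $a_kg_k$ changes by at most $6\Lambda^k\min\{t,r_k\}\le2^{-k}\omega(t)$. This proves Eq. 4.2.

Put $F=\nabla\varphi$, and fix $x\notin D$ and a unit vector $u$. For infinitely many $k$ we shall find points $x_k\to x$ and numbers $s_k>0$ such that
$$\frac{\|x_k-x\|}{s_k}\to0,\qquad\|F(x_k)-F(x)\|\le(7+3\Lambda)s_k,\qquad\langle u,F(x_k)-F(x)\rangle\ge\frac{s_k}8.\tag{4.6}$$
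These estimates show that $(z,u)\notin\widehat N((x,F(x));\operatorname{gph}F)$ for every $z$. Since the unit vector $u$ is arbitrary, Eq. 4.3 will follow.

Write $F=H_k+a_kg_k+Q_k$, where
$$H_k=\nabla\theta+\sum_{j<k}a_jg_j,\qquad Q_k=\sum_{j>k}a_jg_j .$$
For large $k$, the mapping $H_k$ is Lipschitz on $\mathbb B(x,1)$ with constant $7\Lambda^k/(\Lambda-1)=\Lambda^k/(16M)$.

*Case 1: $\langle u,g_k(x)\rangle\le1/2$ for infinitely many $k$.* For such $k$, choose $x_k\in D_k$ with $\|x_k-x\|\le Mr_k$ and $\langle u,v(x_k)\rangle\ge3/4$. Put $s_k=a_k$, so that $\|x_k-x\|/s_k\le M\Lambda^{-k}$. For large $k$, each of $H_k$ and $Q_k$ changes by at most $s_k/16$ between $x$ and $x_k$. The increment of $a_kg_k$ has norm at most $2s_k$, and its inner product with $u$ is at least $s_k/4$. This gives Eq. 4.6.

*Case 2: $\langle u,g_k(x)\rangle>1/2$ for all large $k$.* For these $k$ there is a unique $c_k\in D_k$ with $x\in\mathbb B(c_k,r_k)$. Put $d_k=\|x-c_k\|$ and $\sigma_k=\langle u,v(c_k)\rangle$. Since $x\notin D$, we have $d_k>0$. By Eq. 4.1,
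$$\langle u,g_k(x)\rangle\le\sigma_k-\frac{d_k}{2r_k}.\tag{4.7}$$
Let $\sigma=\limsup_k\sigma_k$. As $V$ is finite, $\sigma_k\le\sigma$ for all large $k$, with equality infinitely often.

If $\sigma_k=\sigma$ and $d_k<r_{k+1}$, then $c_{k+1}=c_k$, because $D_k\subset D_{k+1}$. In that case $\sigma_{k+1}=\sigma$ and $d_{k+1}=d_k$. This cannot continue indefinitely, since $d_k>0$ and $r_j\to0$. Hence there are infinitely many $k$ with
$$\sigma_k=\sigma\quad\text{and}\quad d_k\ge r_{k+1}.$$

For large $k$ of this kind put $x_k=c_k$ and $s_k=\Lambda^kd_k$, so that $\|x_k-x\|/s_k=\Lambda^{-k}$. The increment of $H_k$ between $x$ and $x_k$ has norm at most $s_k/16$. The increment of $a_kg_k$ has norm at most $6s_k$, and by Eq. 4.7 its inner product with $u$ is at least $s_k/2$. For $j>k$, Eqs. 4.4 and 4.7 give
$$\langle u,g_j(x_k)-g_j(x)\rangle\ge\sigma-\sigma_j\ge0.$$
So the increment of $Q_k$ has nonnegative inner product with $u$. By Eq. 4.5, its norm is at most $3a_{k+1}=3\Lambda^{k+1}r_{k+1}\le3\Lambda s_k$. Again Eq. 4.6 holds, and Eq. 4.3 is proved.

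Finally, suppose that $\varphi$ is convex on a ball. By the Alexandrov theorem [19, Theorem 13.51], $F$ is differentiable almost everywhere in that ball, hence at some $x\notin D$. There $\nabla F(x)^*u\in\widehat\partial^2\varphi(x)(u)$ for all $u$, contrary to Eq. 4.3. □

Thus Lipschitz continuity of the gradient is exactly the borderline for the Fréchet test.

**Corollary 4.4** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $\mathcal C_\omega$ be the class of $C^1$ functions on $\mathbb R^n$ satisfying Eq. 4.2.*

(i) *If $\liminf_{t\downarrow0}\omega(t)/t<\infty$, then every $\varphi\in\mathcal C_\omega$ for which $\widehat S(\varphi)$ is Lebesgue null is convex.*

(ii) *Otherwise, every dense set contains $\widehat S(\varphi)$ for some nonconvex $\varphi\in\mathcal C_\omega$.*

*Proof* In case (i), subdividing segments shows that $\nabla\varphi$ is Lipschitz. The proof of [2, Theorem 4.2] then applies after $\widehat S(\varphi)$ is removed from the set of points of twice differentiability. In case (ii), apply Theorem 4.3 to a countable dense subset, with $\theta=0$. □

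### 4.2 $C^1$ Functions of One Variable

A *Cantor set* is a nonempty compact nowhere dense set $K\subset\mathbb R$ without isolated points. Its *endpoints* are the finite endpoints of the components of $\mathbb R\setminus K$.

For $A\subset\mathbb R$, let $A^+$ (resp., $A^-$) consist of the points of $A$ at which $A$ accumulates from the right (resp., left). Call $A$ *two-sided* if it is nonempty and both $A^+$ and $A^-$ are dense in $A$. The endpoints of a Cantor set form a two-sided set.

**Lemma 4.5** *If $\varphi:\mathbb R\to\mathbb R$ is $C^1$ and nonconvex, then $\widehat S(\varphi)$ is two-sided.*

*Proof* Put $A=\widehat S(\varphi)$ and $f=\varphi'$. By Lemma 3.3, $f$ is nondecreasing on every open interval missing $A$. In particular, $A\neq\emptyset$. Let $I$ be an open interval meeting $A$. By (F4), $\varphi$ is nonconvex on $I$. So there are $a<b$ in $I$ and $p>0$ such that $h(x)=f(x)+px$ satisfies $h(a)>h(b)$.

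Suppose that $h$ has a local maximum at some $x\in(a,b)$. Then $(p,1)$ is a Fréchet normal to $\operatorname{gph}f$ at $(x,f(x))$. Thus $p\in\widehat\partial^2\varphi(x)(-1)$, and $x\in A$. If $A$ missed an interval $(x,x+\delta)$, then $h$ would be strictly increasing on $[x,x+\delta)$. Hence $x\in A^+$.

Suppose instead that $h$ has no local maximum in $(a,b)$. Let $b'>a$ minimize $h$ on $[a,b]$. If $a\le s<t\le b'$ and $h(s)<h(t)$, then $h$ has a local maximum in $(s,b')$. So $h$ is nonincreasing on $[a,b']$, and $f$ is strictly decreasing there. Therefore $A$ is dense in $(a,b')$, and again $I$ meets $A^+$.

Thus $A^+$ is dense in $A$. Applying this to $x\mapsto\varphi(-x)$ gives the same for $A^-$. □

**Lemma 4.6** *For every two-sided set $A$ there are a Cantor set $K$ whose endpoints lie in $A$, and a nonconvex $C^1$ function $\varphi$ such that $\widehat S(\varphi)$ contains only endpoints of $K$.*

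*Proof* Every point of $A^+$ is a limit from the right of points of $A^-$, and symmetrically. So we can choose nondegenerate compact intervals $I_s$, indexed by the finite binary words $s$, with the following properties. The interval $I_s$ has length at most $3^{-|s|}$, left end in $A^+$, and right end in $A^-$. The intervals $I_{s0},I_{s1}\subset I_s$ are disjoint and contain the left and the right end of $I_s$, respectively.

Then $K=\bigcap_k\bigcup_{|s|=k}I_s$ is a Cantor set whose endpoints are the ends of the intervals $I_s$. Let $\mu$ be the nonatomic probability measure on $K$ with $\mu(I_s)=2^{-|s|}$. Let $\varphi$ be a primitive of $f(x)=-\mu((-\infty,x])$. It is $C^1$, nonconvex, and locally affine outside $K$.

Suppose that $x\in K$ is not an endpoint. Then $x\in I_{s1}$ for arbitrarily long words $s$. If $x_s$ is the left end of such an $I_s$, then
$$|x_s-x|\le3^{-|s|},\qquad f(x_s)-f(x)\ge2^{-|s|-1}.$$
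So $(0,1)$ is a limit of unit secant vectors of $\operatorname{gph}f$ at $(x,f(x))$. Using the words with $x\in I_{s0}$, we get the same for $(0,-1)$. Every Fréchet normal $(z,-u)$ at this point therefore has $u=0$, and $x\notin\widehat S(\varphi)$. □

**Theorem 4.7** *Let $E\subset\mathbb R$.*

(i) *$E$ is negligible for the limiting test if and only if it contains no Cantor set.*

(ii) *$E$ is negligible for the Fréchet test if and only if there is no Cantor set all of whose endpoints lie in $E$.*

*Proof* (i) Suppose that $E$ contains a Cantor set $K$, and let $\mu$ be a nonatomic probability measure on $K$. A primitive of $-\mu((-\infty,\cdot])$ is $C^1$, nonconvex, and locally affine outside $K$. So $E$ is not negligible.

Conversely, let $S(\varphi)\subset E$ for a nonconvex $C^1$ function $\varphi$. By Theorem 3.8(i), the $F_\sigma$ set $S(\varphi)$ is uncountable. Hence it contains an uncountable closed set, and therefore a Cantor set.

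(ii) If $E$ contains the endpoints of a Cantor set, then it contains a two-sided set. By Lemma 4.6 it is not negligible. Conversely, a set that is not negligible contains a two-sided set by Lemma 4.5. By Lemma 4.6 it contains the endpoints of a Cantor set. □

**Example 4.8** Let $E_1$ and $E_2$ be the sets of left and right ends, respectively, of the bounded gaps of the middle-thirds Cantor set. Neither contains a two-sided set, so each is negligible for the Fréchet test. Their union is two-sided, so it is not. Being countable, the union is negligible for the limiting test.

## 5 Characterizations of Strong Convexity

A function $\varphi$ is *strongly convex with constant $\rho>0$* if $\widetilde\varphi=\varphi-\rho\|\cdot\|^2$ is convex. The quadratic shift used in [2, Section 5] is compatible with exceptional sets.

**Theorem 5.1** *A continuous function $\varphi:\mathbb R^n\to\mathbb R$ is strongly convex with constant $\rho>0$ if and only if it is subdifferentially regular and, for $\mathcal H^n$-almost every $(x,y)\in\operatorname{gph}\partial\varphi$,*
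$$\langle z,u\rangle\ge2\rho\|u\|^2\quad\text{for all }u\in\mathbb R^n,\ z\in\partial^2\varphi(x,y)(u).\tag{5.1}$$

*Proof* The diffeomorphism $(x,t)\mapsto(x,t-\rho\|x\|^2)$ maps $\operatorname{epi}\varphi$ onto $\operatorname{epi}\widetilde\varphi$. So $\varphi$ is regular if and only if $\widetilde\varphi$ is. The linear isomorphism $(x,y)\mapsto(x,y-2\rho x)$ maps $\operatorname{gph}\partial\varphi$ onto $\operatorname{gph}\partial\widetilde\varphi$ and preserves $\mathcal H^n$-null sets. Transforming the normals gives
$$\partial^2\widetilde\varphi(x,y-2\rho x)(u)=\partial^2\varphi(x,y)(u)-2\rho u .$$
It remains to apply Theorem 3.5 to $\widetilde\varphi$. □

The Fréchet analogue is false. By Eq. 4.3, the nowhere convex functions of Theorem 4.3 satisfy the Fréchet version of Eq. 5.1 outside a countable set, for all $\rho$ simultaneously.

## 6 Open Questions

The results above leave the following questions unanswered.

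1. For $n\ge3$ and $0<\alpha<1$, what is the supremum of the exponents $d$ for which Theorem 3.8(ii) holds? By that theorem and Example 3.9, it lies between $1+(n-1)\alpha$ and $n-1+\alpha$.
2. For $n\ge3$, is every set of $\sigma$-finite $\mathcal H^{n-1}$ measure negligible for the limiting test?
3. Is there a geometric description of the sets that are negligible for the Fréchet test when $n\ge2$?

## References

1. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
2. Chieu, N.H., Chuong, T.D., Yao, J.-C., Yen, N.D.: Characterizing convexity of a function by its Fréchet and limiting second-order subdifferentials. Set-Valued Var. Anal. **19**, 75–96 (2011)
3. Chieu, N.H., Huy, N.Q.: Second-order subdifferentials and convexity of real-valued functions. Nonlinear Anal. **74**, 154–160 (2011)
4. Chieu, N.H., Lee, G.M., Mordukhovich, B.S., Nghia, T.T.A.: Coderivative characterizations of maximal monotonicity for set-valued mappings. J. Convex Anal. **23**, 461–480 (2016)
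5. Chieu, N.H., Yao, J.-C.: Characterization of convexity for a piecewise $C^2$ function by the limiting second-order subdifferential. Taiwanese J. Math. **15**, 31–42 (2011)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. **27**, 1–67 (1992)
8. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
9. Ferrera, J., Gómez Gil, J.: Generalized Takagi–Van der Waerden functions and their subdifferentials. J. Convex Anal. **25**, 1355–1369 (2018)
10. Gfrerer, H.: On second-order variational analysis of variational convexity of prox-regular functions. arXiv:2408.13795 (2024)
11. Góra, P., Stern, R.J.: Subdifferential analysis of the Van der Waerden function. J. Convex Anal. **18**, 699–705 (2011)
12. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
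13. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
14. Nadi, M.T., Zafarani, J.: Second-order characterization of convex mappings in Banach spaces and its applications. J. Global Optim. **86**, 1005–1023 (2023)
15. Phat, V.T.: New characterizations of nonsmooth convex functions via generalized derivatives. arXiv:2603.24951 (2026)
16. Phat, V.T., Rockafellar, R.T.: Convexity characterizations of functions and sets via variational modulus of convexity. arXiv:2611.39392 (2026)
17. Pokorný, D., Rmoutil, M.: On removable sets for convex functions. J. Math. Anal. Appl. **415**, 803–815 (2014)
18. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. **8**, 287–299 (1998)
19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
20. Tabor, J., Tabor, J.: Extensions of convex and semiconvex functions and intervally thin sets. J. Math. Anal. Appl. **365**, 43–49 (2010)
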